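\documentclass[12pt]{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\usepackage{fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{rem}{Remark}
\newcommand{\un}{{\bf 1}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{The waiting time for a dynamical Nica-Speicher identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By a theorem of Nica and Speicher, the compression of a projection $Q$ by a free projection $P$ of rank $1/k$ is distributed as an average of $k$ free copies of $Q$. Demni and Hamdi asked for a dynamical version of this fact when $k=2$. We determine when the free Jacobi process of a pair $(P,Q)$ with ranks $(1/k,\alpha)$ is, from some time on, an average of $k$ projections of rank $\alpha$, not necessarily free, rotated by $k$ free unitary Brownian motions. For $k=2$, this happens exactly under the symmetry assumption of Demni and Hamdi, and then from time zero. For $k\geq 3$, the single equation $\tau(PQ)=\tau(P)\tau(Q)$ is necessary and sufficient, but one may have to wait. We construct pairs with a long waiting time and prove a matching upper bound. With $\lambda=k\min(\alpha,1-\alpha)$, the worst waiting time is of order $\log(1+1/\lambda)$, uniformly in $k\geq3$ and $\alpha\in(0,1)$. It is equivalent to $1/\lambda$ as $\lambda\to\infty$ and to $\frac12\log(1/\lambda)$ as $\lambda\to0$. The main step shows that the relevant Wachter distributions satisfy the Horn inequalities for $k\geq3$ summands with a margin independent of the dimension.
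\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Free compressions, the free Jacobi process and sums of projections}
Nica and Speicher realized the free additive convolution powers of a probability measure by compressing with a free projection (\cite{NS1}). When this projection has rank $1/k$, their theorem says that the compressed operator is distributed as the average of $k$ free copies of the original one.

Both sides of this identity have dynamical counterparts. Conjugation by free unitary Brownian motions drives any family of operators toward freeness; this is Voiculescu's liberation process (\cite{Voi}). Liberating two projections and compressing one by the other gives the free Jacobi process (\cite{DHH}, \cite{CK}). Liberating $k$ projections and averaging them gives a second process, and one may ask when the two agree.

This question comes from the work of Demni and Hamdi \cite{DH}. They deduced an identity of Kunisky between Wachter distributions (\cite{Kun}) from the case $k=2$ of the Nica-Speicher theorem. They then showed that the finite-time versions of both sides of Kunisky's identity obey the same partial differential equation, provided that $P$ has rank $1/2$ and that
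\begin{equation}\label{Sym}
PQP \ \text{ and } \ (\un-P)Q(\un-P) \ \text{ have the same distribution.}
\end{equation}
They left open whether the initial data can be matched without freeness, and asked for a dynamical form of the Nica-Speicher theorem in rank $1/2$. The closest result we know for general $k$ is also theirs (\cite{DH2}). It identifies the free Jacobi process of $P=Q$, at each fixed time, with the radial part of an average of $k$ free unitary Brownian motions.

Averages of projections have their own literature. Kruglyak, Rabanovich and Samoilenko found the scalars which are sums of $k$ projections (\cite{KRS}), and Rabanovich gave some necessary and some sufficient conditions for Hermitian matrices (\cite{Rab}). The spectra of general sums are governed by the Horn inequalities (\cite{Kly}, \cite{Ful}). These remain valid in finite von Neumann algebras (\cite{BCDLT}); see \cite{JM} for their formulation through quantile functions.

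\subsection{Contribution and main results}
All our probability spaces $(\mathscr A,\tau)$ are von Neumann algebras with a faithful normal tracial state, and the rank of a projection means its trace. Let $k\geq2$ be an integer and let $P,Q$ be projections with
\begin{equation*}
\tau(P)=\beta:=\frac1k,\qquad \tau(Q)=\alpha\in(0,1).
\end{equation*}
We call them \emph{uncorrelated} if $\tau(PQ)=\alpha\beta$. Let $(Y_t)_{t\geq0}$ be a free unitary Brownian motion which is $\star$-free from $\{P,Q\}$, with the convention that $Y_{t+s}Y_t^\star$ is free from the past. Set
\begin{equation*}
J_t:=PY_tQY_t^\star P,\qquad A_t:=QY_t^\star PY_tQ .
\end{equation*}
We view these operators in $(P\mathscr AP,\tau/\beta)$ and $(Q\mathscr AQ,\tau/\alpha)$, and write $\mu_t$ and $\nu_t$ for their distributions.

We say that $(P,Q)$ satisfies the \emph{dynamical Nica-Speicher identity from time $t$}, in short $\NS(t)$, if
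\begin{equation*}
(J_{t+s})_{s\geq0}\quad\text{has the same joint distribution as}\quad
\Big(\frac1k\sum_{i=1}^kY_s^{(i)}Q_iY_s^{(i)\star}\Big)_{s\geq0}
\end{equation*}
for some projections $Q_1,\dots,Q_k$ of rank $\alpha$ in some probability space. Here $Y^{(1)},\dots,Y^{(k)}$ are free unitary Brownian motions, $\star$-free from one another and from $\{Q_1,\dots,Q_k\}$. The $Q_i$ need not be free. When $P$ and $Q$ are free, the Nica-Speicher theorem is the statement at $s=0$ with free $Q_i$.

A compactly supported probability measure on $\mathbb R$ will be called \emph{$k$-mixable} if it is the common distribution of $k$ self-adjoint operators whose sum is a scalar. We borrow the term from the commutative notion of Wang and Wang (\cite{WW}). Our first result reduces $\NS(t)$ to this property and settles the case of rank $1/2$.

\begin{teo}\label{Th1}
For any $k\geq2$ and $t\geq0$, the following are equivalent:
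\begin{itemize}
\item[(a)] $(P,Q)$ satisfies $\NS(t)$;
\item[(b)] $\mu_t$ is the distribution of an average of $k$ projections of rank $\alpha$;
\item[(c)] $\nu_t$ has mean $1/k$ and is $k$-mixable.
\end{itemize}
If they hold, then they hold at all later times, and $P,Q$ are uncorrelated. For $k=2$ and any $t\geq0$, they are equivalent to \eqref{Sym}.
\end{teo}

Thus the assumption \eqref{Sym} of \cite{DH}, which amounts to infinitely many moment equations, cannot be weakened for this identity, however long one waits. Our main result shows that the rank $1/2$ is the only one with this behavior. Define the \emph{waiting time}
\begin{equation*}
T(k,\alpha):=\inf\{t\geq0:\ \text{every uncorrelated pair with ranks $(1/k,\alpha)$ satisfies }\NS(t)\}.
\end{equation*}

\begin{teo}\label{Th2}
Let $\alpha\in(0,1)$ and set $\lambda:=k\min(\alpha,1-\alpha)$. Then $T(2,\alpha)=+\infty$. For every $k\geq3$,
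\begin{equation}\label{Low}
T(k,\alpha)\geq\max\left\{\frac1{(\sqrt\lambda+4)^2},\ \frac12\log\frac1\lambda-\log6\right\},
\end{equation}
and, for a universal constant $C$,
\begin{equation}\label{Up}
T(k,\alpha)\leq\frac1{(\sqrt\lambda-5)^2}\quad\text{if }\lambda\geq36,
\qquad
T(k,\alpha)\leq\frac12\log\frac1\lambda+C\quad\text{if }\lambda\leq36 .
\end{equation}
\end{teo}

In particular, when $k\geq3$, a pair satisfies the identity from some time on if and only if it is uncorrelated. The ratio $T(k,\alpha)/\log(1+1/\lambda)$ then lies between two positive universal constants, and \eqref{Low} is asymptotically exact both as $\lambda\to\infty$ and as $\lambda\to0$. The constant $C$ comes from a compactness argument and is not explicit.

The lower bound is given by explicit projections in $\mathbb C^4\oplus M_2(\mathbb C)$. For the upper bound, let $\nu_\infty$ be the Wachter distribution, that is, the distribution of $QPQ$ in $Q\mathscr AQ$ for free $P$ and $Q$. It is $k$-mixable and is the limit of $\nu_t$. This is also true for $k=2$, so convergence alone does not make the waiting time finite. What distinguishes $k\geq3$ is the following result, where $q_\nu:(0,1)\to\mathbb R$ is the non decreasing quantile function of $\nu$.

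\begin{teo}\label{Th3}
For every $k\geq3$ there is $c_k>0$ such that, for all $\alpha\in(0,1/2]$, any probability measure $\nu$ with $\|q_\nu-q_{\nu_\infty}\|_\infty\leq c_k\sqrt\alpha$ is $k$-mixable.
\end{teo}

We prove Theorem \ref{Th1} in Section 2 and the lower bounds in Section 3. Section 4 puts the Horn inequalities in a probabilistic form, which is used in Section 5 to prove Theorem \ref{Th3}. The upper bounds are derived in Section 6.

\section{A crossed product model: proof of Theorem \ref{Th1}}
Set $\omega:=e^{2i\pi/k}$. By traciality,
\begin{equation}\label{Mom}
\alpha\int x^n\,\nu_t(dx)=\beta\, m_n(t),\qquad m_n(t):=\int x^n\,\mu_t(dx),\qquad n\geq1 .
\end{equation}
The implication (a)$\Rightarrow$(b) is obtained by taking $s=0$.

\subsection{From an average to a compression}
Assume (b), with projections $Q_i$, $i\in\mathbb Z_k$, in an algebra $\mathscr B$. Replace $\mathscr B$ by $\mathscr B^{\oplus k}$ and $Q_i$ by $(Q_{i+j})_{j\in\mathbb Z_k}$. The distribution of the average is unchanged, and there is now a trace-preserving automorphism $\theta$ of $\mathscr B$ with $\theta^k=\mathrm{id}$ and $\theta(Q_i)=Q_{i+1}$.

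Let $\mathscr C_i$ be generated by a free unitary Brownian motion $Y^{(i)}$. Extend $\theta$ to the free product $\mathscr N:=\mathscr B*\mathscr C_1*\dots*\mathscr C_k$ by $\theta(Y^{(i)}_s)=Y^{(i+1)}_s$. The crossed product $\mathscr N\rtimes\mathbb Z_k$ is generated by $\mathscr N$ and a unitary $R$ satisfying
\begin{equation*}
R^k=\un,\qquad RxR^\star=\theta(x),\qquad \tau(xR^j)=0\qquad(x\in\mathscr N,\ 0<j<k).
\end{equation*}

We use the standard fact that $\mathscr C_1$ is free from $\mathscr B\rtimes\mathbb Z_k$, and recall its proof. The centered elements of $\mathscr B\rtimes\mathbb Z_k$ are spanned by the $bR^j$ with $b\in\mathscr B$ centered and by the $R^j$ with $0<j<k$. Take an alternating product, of length at least two, of such elements and of centered elements of $\mathscr C_1$. Move all powers of $R$ to the right. Two successive letters coming from $\mathscr C_1$ are then either separated by a centered element of $\mathscr B$ or lie in different algebras $\mathscr C_i$. The product is therefore a non empty reduced word of $\mathscr N$ times a power of $R$, and its trace vanishes.

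The spectral projections $P_j:=\frac1k\sum_{l}\omega^{jl}R^l$, $j\in\mathbb Z_k$, have rank $1/k$ and sum to $\un$. The map $x\mapsto xP_0$ is a homomorphism from the $\theta$-invariant part of $\mathscr N$ to the algebra compressed by $P_0$, and it preserves normalized traces. Moreover,
\begin{equation}\label{Model}
P_0Y_s^{(1)}Q_1Y_s^{(1)\star}P_0=\Big(\frac1k\sum_{i=1}^kY_s^{(i)}Q_iY_s^{(i)\star}\Big)P_0,\qquad s\geq0 .
\end{equation}
The joint distribution of two projections is determined by their ranks and by the moments of their product. Hence (b) and the case $s=0$ of \eqref{Model} show that $(P_0,Q_1)$ is distributed as $(P,Y_tQY_t^\star)$. The free unitary Brownian motions $(Y_s^{(1)})_s$ and $(Y_{t+s}Y_t^\star)_s$ are free from these respective pairs, so \eqref{Model} gives (a).

The trace-preserving automorphism which fixes $\mathscr N$ and sends $R$ to $\omega R$ permutes the $P_j$ cyclically. So the $k$ operators $Q_1P_jQ_1$ all have distribution $\nu_t$ in the algebra compressed by $Q_1$. Their sum is $Q_1$, which gives (c).

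\subsection{From a mixable distribution to an average}
Assume (c), and let $X_1,\dots,X_k\in\mathscr B$ have distribution $\nu_t$ and sum $\un$. The columns $W_j:=(\omega^{jl}X_l^{1/2})_{1\leq l\leq k}$ satisfy $W_j^\star W_j=\un$. Hence $Q_j:=W_jW_j^\star$ is a projection in $M_k(\mathscr B)$ of mass one for $\mathrm{Tr}\otimes\tau$, and
\begin{equation*}
S:=\frac1k\sum_{j=1}^kQ_j=\mathrm{diag}(X_1,\dots,X_k).
\end{equation*}
The support of $A_t$ has rank at most $\beta$, so the support of $S$ has mass $k\nu_t((0,1])\leq1/\alpha$. Compress by this support, which dominates every $Q_j$. If necessary, add a direct summand on which all the $Q_j$ vanish, so that the total mass becomes $1/\alpha$. After normalizing the trace, each $Q_j$ has rank $\alpha$, and the $n$-th moment of $S$ is $\alpha k\int x^n\nu_t(dx)=m_n(t)$ for $n\geq1$. This is (b).

\subsection{The rank $1/2$: end of the proof of Theorem \ref{Th1}}
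Property (a) at time $t$ implies (b) at every later time. Next, the free It\^o formula gives the following system (\cite{DHH}; see also \cite{CK}), where $m_0=1$:
\begin{equation}\label{ODE}
m_n'=-nm_n+n\alpha m_{n-1}+n\beta\sum_{j=0}^{n-2}m_{n-j-1}(m_j-m_{j+1}),\qquad n\geq1 .
\end{equation}
In particular $m_1(t)-\alpha=e^{-t}(m_1(0)-\alpha)$. By \eqref{Mom}, $\nu_t$ has mean $1/k$ if and only if $P$ and $Q$ are uncorrelated.

If $k=2$, then (c) says that $\nu_t$ is invariant under $x\mapsto1-x$. Equivalently, $(P,Q)$ and $(\un-P,Q)$ have the same moments $m_n(t)$. Both sequences solve the triangular system \eqref{ODE}, so they agree at time $t$ if and only if they agree at time $0$. The latter condition is \eqref{Sym}. \qed

\begin{rem}
Under \eqref{Sym}, property (b) at time $0$ provides projections $Q_1,Q_2$ of rank $\alpha$ with $2\tau[(2PQP-P)^{2j}]=\tau[(Q_1+Q_2-\un)^{2j}]$ for all $j\geq1$. This is the matching of initial data discussed in the last section of \cite{DH}. It does not require freeness, since commuting uncorrelated projections satisfy \eqref{Sym}.
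\end{rem}

Both (b) and uncorrelatedness are preserved by $Q\mapsto\un-Q$. Hence $T(k,\alpha)=T(k,1-\alpha)$, and \emph{we assume from now on that $\alpha\leq1/2$}, so that $\lambda=\alpha/\beta$.

\section{Projections which must wait: the lower bounds}

\subsection{Norm estimates in a free product}
The following decomposition is the one behind the free Khintchine inequalities (see \cite{RX}). Let $\mathscr B,\mathscr C$ be free subalgebras, acting on the $L^2$ space of the algebra they generate. Let $\Pi$ be the projection onto the closed span of the reduced words which begin in $\mathscr C$. Let $\mathscr W$ be the linear span of the reduced words which begin and end in $\mathscr C$. For $b\in\mathscr B$, $z\in\mathscr W$ and any vector $\xi$, concatenation of words gives
\begin{equation}\label{Fock}
\|b\Pi\xi\|=\|b\|_2\|\Pi\xi\|,\qquad \Pi^\perp z\Pi^\perp=0,\qquad \|z\Pi^\perp\xi\|=\|z\|_2\|\Pi^\perp\xi\| .
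\end{equation}

\begin{lem}\label{Norm}
For $b,b'\in\mathscr B$ and $z\in\mathscr W$, we have $\|bzb'\|_2=\|b\|_2\|z\|_2\|b'\|_2$ and
\begin{equation*}
\|bzb'\|\leq\|z\|_2\big(\|b\|_2\|b'\|+\|b\|\|b'\|_2\big)+\|z\|\|b\|_2\|b'\|_2 .
\end{equation*}
\end{lem}

\begin{proof}
For the equality, apply \eqref{Fock} to the vector $b'=\Pi^\perp b'$. For the inequality, apply it to the three terms of $z=\Pi z\Pi^\perp+\Pi^\perp z\Pi+\Pi z\Pi$.
\end{proof}

Unless stated otherwise, $\mathscr B$ will be generated by $P,Q$ and $\mathscr C$ by $Y_t$. Set
\begin{equation*}
Y_t^\circ:=Y_t-e^{-t/2}\un\in\mathscr W,\qquad v_t:=\|Y_t^\circ\|_2^2=1-e^{-t}.
\end{equation*}
By \cite{Bia}, for $t\leq4$ the spectrum of $Y_t$ consists of the $e^{i\varphi}$ with $|\varphi|\leq\frac12\sqrt{t(4-t)}+\arccos(1-t/2)$. The derivative of this bound is at most $t^{-1/2}$, so we may take $|\varphi|\leq2\sqrt t$ at all times. Since $|e^{i\varphi}-e^{-t/2}|^2\leq(1-e^{-t/2})^2+e^{-t/2}\varphi^2$ and $te^{-t/2}\leq v_t$, we get
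\begin{equation}\label{Ycirc}
\|Y_t^\circ\|\leq3\sqrt{v_t}.
\end{equation}

\subsection{The example}
An average of $k$ projections of rank $\alpha$ dominates $\beta Q_1$. By the min-max principle, $\NS(t)$ therefore forces
\begin{equation}\label{Count}
\mu_t([\beta,1])\geq\alpha .
\end{equation}
An eigenvalue count of this type appears in \cite{Rab}. A commuting uncorrelated pair satisfies \eqref{Count} with equality at $t=0$. We perturb it so that \eqref{Count} fails, and show that the deficit lasts for a time which does not shrink with the perturbation.

\begin{pro}\label{Example}
Let $k\geq2$ and $y:=\sqrt\lambda+3\sqrt\alpha$. If $v_t<(1+y)^{-2}$, then some uncorrelated pair in $\mathbb C^4\oplus M_2(\mathbb C)$ with ranks $(1/k,\alpha)$ does not satisfy $\NS(t)$.
\end{pro}

\begin{proof}
Let $\delta:=\alpha\beta/2$ and $\epsilon\in(0,1)$. Equip $M_2(\mathbb C)$ with $\delta\,\mathrm{Tr}$ and $\mathbb C^4$ with the positive weights
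\begin{equation*}
\alpha\beta-\delta\epsilon,\quad \beta(1-\alpha)-\delta(1-\epsilon),\quad \alpha(1-\beta)-\delta(1-\epsilon),\quad(1-\alpha)(1-\beta)-\delta\epsilon .
\end{equation*}
The total mass is one. Take one-dimensional projections $p,p'\in M_2(\mathbb C)$ with $\mathrm{Tr}(pp')=\epsilon$ and set
\begin{equation*}
P:=(1,1,0,0)\oplus p,\qquad Q:=(1,0,1,0)\oplus p' .
\end{equation*}
Then $\tau(P)=\beta$, $\tau(Q)=\alpha$ and $\tau(PQ)=\alpha\beta$. Write $Q=E+F$ with $E:=P\wedge Q=(1,0,0,0)\oplus0$. We have $\tau(E)<\alpha\beta$ and $\|PF\|=\sqrt\epsilon$. By Lemma \ref{Norm} and \eqref{Ycirc},
\begin{equation*}
\|PY_tF\|\leq\sqrt\epsilon+\sqrt{v_t}\big(\sqrt\beta+\sqrt\alpha+3\sqrt{\alpha\beta}\big)=\sqrt\epsilon+\sqrt{\beta v_t}\,(1+y),
\end{equation*}
which is less than $\sqrt\beta$ for small $\epsilon$. Thus $J_t$ is the sum of $PY_tFY_t^\star P$, whose norm is less than $\beta$, and of $PY_tEY_t^\star P$, whose support has rank at most $\tau(E)$. The min-max principle gives $\mu_t([\beta,1])\leq\tau(E)/\beta<\alpha$, so \eqref{Count} fails.
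\end{proof}

For $k=2$, take $t=0$ in the proposition. By Theorem \ref{Th1}, the resulting pair satisfies $\NS(t)$ at no time, whence $T(2,\alpha)=+\infty$. For $k\geq3$, we obtain
\begin{equation*}
T(k,\alpha)\geq-\log\big(1-(1+y)^{-2}\big)\geq\max\Big\{\frac1{(1+y)^2},\ \log\frac1{2y}\Big\}.
\end{equation*}
Since $y\leq\sqrt\lambda+3$ and $y\leq(1+\sqrt3)\sqrt\lambda\leq3\sqrt\lambda$, this proves \eqref{Low}.

\section{Horn inequalities and mixable distributions}

\subsection{Reminder}
For $I=\{i_1<\dots<i_r\}\subset\{1,\dots,N\}$, let $[\Omega_I]$ be the Schubert class of the partition $(i_r-r,\dots,i_1-1)$ in the Grassmannian of $r$-planes of $\mathbb C^N$. A $k$-tuple $(I_1,\dots,I_k)$ of $r$-subsets, $0<r<N$, is \emph{admissible} if $[\Omega_{I_1}]\cdots[\Omega_{I_k}]\neq0$. We need only two properties of this condition. It is invariant under permutations of the tuple, and it implies the codimension bound
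\begin{equation}\label{Codim}
\sum_{j=1}^k\Big(\sum_{i\in I_j}i-\frac{r(r+1)}2\Big)\leq r(N-r).
\end{equation}

Write $q_X$ for the quantile function of a self-adjoint operator $X$, and recall that $\|q_X-q_{X'}\|_\infty\leq\|X-X'\|$. Let $q_X^{(N)}\in\mathbb R^N$ list the averages of $q_X$ over the intervals $(\frac{i-1}N,\frac iN)$. We use two known theorems.
\begin{itemize}
\item (\cite{Kly}; see \cite{Ful}.) Non decreasing vectors $a^{(1)},\dots,a^{(k)}\in\mathbb R^N$ whose entries have total sum zero are the spectra of Hermitian matrices with sum zero if and only if $\sum_j\sum_{i\in I_j}a^{(j)}_i\leq0$ for all admissible tuples.
\item (\cite{BCDLT}, Theorem 0.2.) If three self-adjoint elements $X,X',X''$ of a $II_1$ factor have sum zero, then for every $N$ the vectors $q_X^{(N)},q_{X'}^{(N)},q_{X''}^{(N)}$ are the spectra of three Hermitian matrices with sum zero.
\end{itemize}
The second statement holds in all our probability spaces, since they embed in $II_1$ factors (\cite{BCDLT}, Section 8).

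\subsection{A probabilistic form of the inequalities}
Given an admissible tuple, set
\begin{equation*}
\rho:=\frac rN,\qquad w:=\frac1k\sum_{j=1}^k\sum_{i\in I_j}1_{(\frac{i-1}N,\frac iN]} .
\end{equation*}
Let $U,V$ be independent random variables on $(0,1)$ with densities $w/\rho$ and $(1-w)/(1-\rho)$. Thus
\begin{equation}\label{Mix}
\rho\,\mathrm{Law}(U)+(1-\rho)\,\mathrm{Law}(V)\ \text{ is the uniform distribution.}
\end{equation}
For a bounded measurable function $g$ on $(0,1)$, put
\begin{equation*}
L(g):=\E g(V)-\E g(U)=\frac1{\rho(1-\rho)}\int_0^1(\rho-w)g .
\end{equation*}
Let $\mathscr L_k$ be the set of all these functionals, over all $N$ and $r$. They vanish on constants and satisfy $|L(g)|\leq2\|g\|_\infty$. Moreover,
\begin{equation*}
\rho(1-\rho)\PP(U>V)=\int_0^1uw(u)\,du-\frac{\rho^2}2,
\end{equation*}
and the right-hand side is the left-hand side of \eqref{Codim} divided by $kN^2$. Consequently,
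\begin{equation}\label{Inv}
\PP(U>V)\leq\frac1k,\qquad L(\mathrm{id})=\frac12-\PP(U>V)\geq\frac12-\frac1k .
\end{equation}

\begin{lem}\label{Horn}
If $X_1,\dots,X_k$ are self-adjoint with a scalar sum, then $L(q_{X_1}+\dots+q_{X_k})\geq0$ for all $L\in\mathscr L_k$. A compactly supported probability measure $\nu$ is $k$-mixable if and only if $L(q_\nu)\geq0$ for all $L\in\mathscr L_k$.
\end{lem}

\begin{proof}
We may assume that the sum is zero. Apply the second theorem above to $(S_{j-1},X_j,-S_j)$, where the $S_j$ are the partial sums, and match the resulting matrices by successive unitary conjugations. We get $k$ matrices with spectra $q_{X_j}^{(N)}$ and sum zero. Adding the inequalities of the $k$ cyclic shifts of an admissible tuple gives $\int w\sum_jq_{X_j}\leq0$. This is the first claim, and it contains the necessity in the second.

Conversely, let $\nu$ be centered with $L(q_\nu)\geq0$ for all $L$. For each $N$, Klyachko's theorem provides $k$ matrices with sum zero, each having the $N$ averages of $q_\nu$ as its spectrum. They are uniformly bounded, and their classes in a tracial ultraproduct have distribution $\nu$.
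\end{proof}

\subsection{Some mixable distributions}
The second item below is a form of the interval found in \cite{KRS}. We include its short proof.

\begin{lem}\label{Crit}
The following compactly supported probability measures are $k$-mixable:
\begin{itemize}
\item[(i)] symmetric measures;
\item[(ii)] measures with two atoms of weights $u$ and $1-u$, if $u(1-u)\geq1/k$;
\item[(iii)] mixtures of $k$-mixable measures having a common mean;
\item[(iv)] measures whose quantile function $q$ and mean $\bar q$ satisfy $\|q-\bar q\|_\infty\leq\frac k8\|q-\bar q\|_1$.
\end{itemize}
\end{lem}

\begin{proof}
(i) If $X$ has an even distribution, use the operators $X\otimes\left(\begin{smallmatrix}0&\omega^j\\ \omega^{-j}&0\end{smallmatrix}\right)$, $j\in\mathbb Z_k$.

(ii) It suffices to show that $L(1_{(u,1)})\geq0$. Otherwise \eqref{Mix} gives $\PP(U>u)>1-u$ and $\PP(V\leq u)>u$. Then $\PP(U>V)>u(1-u)\geq1/k$, contrary to \eqref{Inv}.

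(iii) For finite mixtures, take direct sums. The general case follows, since by Lemma \ref{Horn} mixability passes to weak limits on a fixed compact interval.

(iv) Let $D:=\E|q(U)-q(V)|$. If $U'$ is an independent copy of $U$, the triangle inequality gives $\E|q(U)-q(U')|\leq2D$, and likewise for $V$. By \eqref{Mix}, $\|q-\bar q\|_1\leq\iint|q(u)-q(u')|\,du\,du'\leq2D$. Since $q$ is non decreasing, \eqref{Inv} yields
\begin{equation*}
L(q)=D-2\,\E\big(q(U)-q(V)\big)_+\geq\frac12\|q-\bar q\|_1-\frac4k\|q-\bar q\|_\infty\geq0 .\qedhere
\end{equation*}
\end{proof}

\section{Perturbations of the Wachter distribution: proof of Theorem \ref{Th3}}
Fix $k\geq3$. Since $\alpha+\beta<1$, the Wachter distribution reads (see \cite{Kun})
\begin{equation}\label{Wachter}
\begin{gathered}
\nu_\infty=\Big(1-\frac\beta\alpha\Big)_+\delta_0+\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi\alpha\,x(1-x)}1_{[x_-,x_+]}(x)\,dx,\\
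x_\pm=\beta+\alpha(1-2\beta)\pm2\sqrt{\alpha\beta(1-\alpha)(1-\beta)} .
\end{gathered}
\end{equation}
Its mean is $\beta$, its variance is $\alpha\beta(1-\beta)$, and $x_->0$ unless $\alpha=\beta$. Its support lies in $\Lambda:=[0,0.98]$, because $1-x_+=(\sqrt{(1-\alpha)(1-\beta)}-\sqrt{\alpha\beta})^2\geq(3^{-1/2}-6^{-1/2})^2$.

By Lemma \ref{Horn} and the bound $|L(g)|\leq2\|g\|_\infty$, Theorem \ref{Th3} follows from the next statement.

\begin{pro}\label{Margin}
There is $c_k>0$ such that $L(q_{\nu_\infty})\geq2c_k\sqrt\alpha$ for all $\alpha\in(0,1/2]$ and all $L\in\mathscr L_k$.
\end{pro}

The idea is to deform, in both directions, a tuple of Wachter operators with a scalar sum. A functional which almost vanishes on $q_{\nu_\infty}$ must almost vanish on all the resulting first variations. These turn out to be numerous enough to contradict \eqref{Inv}.

\subsection{A free model and its deformations}
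Let $P_1,\dots,P_k$ be projections of rank $\beta$ with sum $\un$, and let $Q$ be free from them. In $(Q\mathscr AQ,\tau_Q:=\tau/\alpha)$, the operators $B_j:=QP_jQ$ are exchangeable, have distribution $\nu_\infty$ and sum to the unit. In particular $L(q_{\nu_\infty})\geq0$ for all $L\in\mathscr L_k$. Set $\gamma:=1/(k-1)<1$.

\begin{lem}\label{Free}
Let $D:=Q-B_1$. Then $B_2=D^{1/2}GD^{1/2}$, where $G$ is a positive contraction free from $B_1$. For $m\geq1$,
\begin{equation*}
\E[B_2^m\,|\,B_1]=h_m(B_1),
\end{equation*}
where $h_m$ is a real polynomial of degree $m$, with leading coefficient $(-\gamma)^m$ and $h_m(1)=0$. Its coefficients are continuous in $\alpha\in(0,1/2]$. The same holds with $B_1$ and $B_2$ exchanged.
\end{lem}

\begin{proof}
We use Application 1.13 of \cite{NS1}: if $a$ is free from a subalgebra $\mathscr B$ containing a non zero projection $p$, then $pap$ is free from $p\mathscr Bp$ in $p\mathscr Ap$. Take $p:=\un-P_1$. Then $pQp$ and $P_2$ are free in $p\mathscr Ap$. If $p'$ is the support of $pQp$, a second application shows that $pQp$ and $p'P_2p'$ are free in $p'\mathscr Ap'$.

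Now $D=QpQ$ is invertible in $Q\mathscr AQ$, and $W:=pQD^{-1/2}$ satisfies $W^\star W=Q$ and $WW^\star=p'$. Conjugation by $W$ sends the last free pair to $D$ and $G:=D^{-1/2}B_2D^{-1/2}$. By freeness, $\tau_Q(G)=\beta/(1-\beta)=\gamma$.

For $b$ in the algebra of $B_1$, Theorem 14.4 of \cite{NS2} gives
\begin{equation*}
\tau_Q(B_2^mb)=\tau_Q\big((GD)^mb\big)=\sum_{\pi\in NC(m)}\kappa_\pi[G,\dots,G]\,(\tau_Q)_{K(\pi)}[D,\dots,D,Db],
\end{equation*}
where $\kappa_\pi$ denotes free cumulants and $K(\pi)$ is the Kreweras complement. If the block of $K(\pi)$ containing $m$ has size $l\geq1$, then $\pi$ contributes a multiple of $D^l$ to the conditional expectation. The value $l=m$ occurs only for the partition into singletons, with coefficient $\gamma^m$. This gives the form of $h_m$.

Its coefficients are polynomials in the moments of $D$ and $G$. These are continuous in $\alpha$, because the joint moments of $(B_1,B_2)$ are continuous and $(1-x)^{-1/2}$ is a uniform limit of polynomials on $\Lambda$.
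\end{proof}

For $m\geq2$, set $K_m:=B_1^mB_2+B_2B_1^m$. Then $\E[K_m|B_j]=g_j(B_j)$ for $j=1,2$, where
\begin{equation*}
g_1(x):=2x^mh_1(x),\qquad g_2(x):=2xh_m(x).
\end{equation*}
The next lemma computes the first variation of the quantile function of $B_j$ in the direction $K_m$. It is essential that the error be small in the uniform norm.

\begin{lem}\label{Var}
Let $\alpha_n\to\alpha_*\in(0,1/2]$, $m\geq2$ and $\eta>0$. There is $\epsilon>0$ such that, in the model with parameter $\alpha_n$, for all large $n$ and for both signs,
\begin{equation*}
\big\|q_{B_j\pm\epsilon K_m}-q_{B_j}\mp\epsilon\,g_j\circ q_{B_j}\big\|_\infty\leq\eta\epsilon,\qquad j=1,2 .
\end{equation*}
\end{lem}

\begin{proof}
Write $B:=B_j$ and $K^\circ:=K_m-g_j(B)$. By Lemma \ref{Free}, $K_m$ is a fixed polynomial in $(Q-B)^{1/2}$ and in a contraction free from $B$. Take for $\mathscr B$ the algebra of $B$ and for $\mathscr C$ that of this contraction. Centering the letters repeatedly, we write $K^\circ$ as a sum of terms $bzb'$ with $b,b'\in\mathscr B$ and $z\in\mathscr W$. The number of terms and the norms of the factors are bounded in terms of $m$ alone. So by Lemma \ref{Norm}, every spectral projection $E$ of $B$ satisfies
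\begin{equation*}
\|EK^\circ E\|\leq C_m\sqrt{\tau_Q(E)} .
\end{equation*}
If $E=1_{\{0\}}(B)$, then in fact $EK^\circ E=0$, since $g_j(0)=0$ and each term of $K_m$ begins or ends with $B$.

If $\alpha_*\leq\beta$, the distributions of $B$ converge to a measure without atoms. If $\alpha_*>\beta$, the same is true of their absolutely continuous parts, whose supports stay away from the atom at $0$. In both cases there is $\delta>0$ such that, for large $n$, $\|EK^\circ E\|\leq\eta/6$ whenever $E$ is the spectral projection of an interval of length $2\delta$.

Let $E_i:=1_{[i\delta,(i+1)\delta)}(B)$ for $0\leq i\leq1/\delta$. The operator $K':=\sum_{|i-l|\leq1}E_iK^\circ E_l$ consists of three block diagonals, so $\|K'\|\leq\eta/2$. For $i\geq l+2$, set
\begin{equation*}
Z_{il}:=\int_0^\infty e^{-sB}E_iK^\circ E_l\,e^{sB}\,ds .
\end{equation*}
Then $\|Z_{il}\|\leq\|K^\circ\|/\delta$ and $[B,Z_{il}]=E_iK^\circ E_l$. Hence $Z:=\sum_{i\geq l+2}(Z_{il}-Z_{il}^\star)$ is skew-adjoint, is bounded uniformly in $n$, and satisfies $[B,Z]=K^\circ-K'$. For small real $\epsilon$, uniformly in $n$,
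\begin{equation*}
e^{\epsilon Z}(B+\epsilon K_m)e^{-\epsilon Z}=B+\epsilon g_j(B)+\epsilon K'+O(\epsilon^2)
\end{equation*}
in operator norm. For small $|\epsilon|$, again uniformly in $n$, the map $x\mapsto x+\epsilon g_j(x)$ is increasing on $\Lambda$. So $B+\epsilon g_j(B)$ has quantile function $q_B+\epsilon g_j\circ q_B$, and the lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{Margin}}
Suppose that the proposition fails. Then there are $\alpha_n\to\alpha_*\in[0,1/2]$ and $L_n\in\mathscr L_k$ such that
\begin{equation}\label{Tight}
L_n(q_n)/\sqrt{\alpha_n}\longrightarrow0,
\end{equation}
where $q_n$ is the quantile function of the Wachter distribution $\nu^{(n)}$ with parameter $\alpha_n$.

\medskip
\noindent\emph{Step 1: the case $\alpha_*=0$.}
By \eqref{Wachter}, the standardized distributions converge to the semi-circle distribution on $[-2,2]$, and the endpoints of their supports converge to $\pm2$. Hence $(q_n-\beta)/\sqrt{\alpha_n\beta(1-\beta)}$ converges uniformly to the semi-circle quantile function $q_{sc}$, and \eqref{Tight} gives $L_n(q_{sc})\to0$.

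On the other hand, the semi-circle density is at most $1/\pi$. So $u\mapsto q_{sc}(u)-\pi(u-1/2)$ is non decreasing, and it is the quantile function of a symmetric measure. Lemmas \ref{Horn} and \ref{Crit}(i), together with \eqref{Inv}, give $L_n(q_{sc})\geq\pi L_n(\mathrm{id})\geq\pi/6$. This is a contradiction.

\medskip
Assume now that $\alpha_*>0$, and let $\nu^*$ be the Wachter distribution with parameter $\alpha_*$.

\medskip
\noindent\emph{Step 2: $L_n(g\circ q_n)\to0$ for every $g\in C(\Lambda)$.}
The functions with this property form a closed subspace $\mathscr V$ of $C(\Lambda)$. It contains the constants and, by \eqref{Tight}, the identity map. Fix $m\geq2$ and $\eta>0$, and take $\epsilon$ from Lemma \ref{Var}. The tuples
\begin{equation*}
(B_1\pm\epsilon K_m,\ B_2\mp\epsilon K_m,\ B_3,\dots,B_k)
\end{equation*}
have a scalar sum. So for large $n$, Lemmas \ref{Horn} and \ref{Var} give
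\begin{equation*}
kL_n(q_n)\pm\epsilon L_n\big((g_1-g_2)\circ q_n\big)\geq-4\eta\epsilon .
\end{equation*}
Let $n\to\infty$ and then $\eta\to0$. By continuity of the coefficients, $\mathscr V$ contains the polynomial $p_m:=g_1-g_2$ computed at the parameter $\alpha_*$.

This polynomial is divisible by $x(1-x)$, and $\int p_m\,d\nu^*=\tau_Q(K_m)-\tau_Q(K_m)=0$. Its degree is exactly $m+1$, because its top coefficient is $-2(\gamma+(-\gamma)^m)$ and $\gamma<1$. Counting dimensions, the $p_m$, $m\geq2$, span all polynomials which are divisible by $x(1-x)$ and have $\nu^*$-mean zero.

Since $1\notin\Lambda$, the polynomials divisible by $x(1-x)$ are dense among the continuous functions on $\Lambda$ which vanish at $0$. Their means can be corrected by adding multiples of $x(1-x)$. So $\mathscr V$ contains every $g$ with $g(0)=0$ and $\int g\,d\nu^*=0$. Any continuous function differs from such a $g$ by an affine function, whence $\mathscr V=C(\Lambda)$.

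\medskip
\noindent\emph{Step 3: the atom at $0$ is too small.}
Let $u_n:=\nu^{(n)}(\{0\})$. Since $\alpha_*\leq1/2$,
\begin{equation*}
u_n\longrightarrow u_*:=(1-\beta/\alpha_*)_+\leq1-2/k .
\end{equation*}
The continuous functions $F_n(x):=\nu^{(n)}((0,x])$ converge uniformly on $\Lambda$, and $F_n(q_n(u))=(u-u_n)_+$. By Step 2, $L_n((\cdot-u_n)_+)\to0$. Let $U_n,V_n,\rho_n$ be associated with $L_n$. From $(u_n-u)_+=(u-u_n)_+-u+u_n$ and \eqref{Inv}, we obtain
\begin{equation}\label{Delta}
\Delta_n:=\E(u_n-U_n)_+-\E(u_n-V_n)_+\geq\frac12-\frac1k-o(1).
\end{equation}

We claim that $\Delta_n\leq u_*^2/2+o(1)$. If $u_*=0$, this is clear from $\Delta_n\leq u_n$. If $u_*>0$, the atom stays away from the rest of the support. Then $1_{(0,u_n]}=g\circ q_n$ almost everywhere, for a fixed continuous $g$ and all large $n$. Set $a_n:=\PP(U_n\leq u_n)$ and $b_n:=\PP(V_n\leq u_n)$. Step 2 gives $a_n-b_n\to0$, so both tend to $u_*$ by \eqref{Mix}. Again by \eqref{Mix},
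\begin{equation*}
(u_n-u)_+=\rho_n\PP(u<U_n\leq u_n)+(1-\rho_n)\PP(u<V_n\leq u_n).
\end{equation*}
Integrating against the distributions of $U_n$ and $V_n$ gives
\begin{equation*}
\E(u_n-U_n)_+\leq\frac{\rho_na_n^2}2+(1-\rho_n)a_nb_n,\qquad \E(u_n-V_n)_+\geq\frac{(1-\rho_n)b_n^2}2,
\end{equation*}
which proves the claim. Together with \eqref{Delta}, it yields $1-2/k\leq u_*^2\leq(1-2/k)^2$, which is impossible for $k\geq3$. This proves Proposition \ref{Margin} and Theorem \ref{Th3}. \qed

\section{The upper bounds: end of the proof of Theorem \ref{Th2}}
In this section $k\geq3$ and $(P,Q)$ is uncorrelated. Then $\mu_t$ has mean $\alpha$ and $\nu_t$ has mean $\beta$. By Theorem \ref{Th1}, it suffices to show that $\nu_t$ is $k$-mixable at the stated times.

\subsection{The case $\lambda\geq36$}
We first move the spectrum of $J_t$ away from $0$ and $1$. The projection $E:=Q\wedge(\un-P)$ has rank at least $\alpha-\beta$. Let $\xi$ be a unit vector in the range of $P$. Then $E\xi=0$, and $\|\Pi\xi\|\leq\|\Pi P\|=\sqrt\beta$. By \eqref{Fock} and \eqref{Ycirc},
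\begin{align*}
\langle J_t\xi,\xi\rangle^{1/2}\geq\|EY_t^\star\xi\|
&\geq\|E(Y_t^\circ)^\star\Pi^\perp\xi\|-\|Y_t^\circ\|\,\|\Pi\xi\|\\
&\geq\sqrt{v_t}\Big(\sqrt{(\alpha-\beta)(1-\beta)}-3\sqrt\beta\Big)\geq\sqrt{\beta v_t}\,(\sqrt\lambda-4).
\end{align*}
The last step uses $(\lambda-1)(1-\beta)\geq\lambda-3/2\geq(\sqrt\lambda-1)^2$. Since $1-\alpha\geq\alpha$, the same argument applied to $\un-Q$ gives the same bound for $P-J_t$.

Take $t=\ell^{-2}$ with $\ell:=\sqrt\lambda-5\geq1$. Then $v_t\geq t/(1+t)=1/(\ell^2+1)$, so
\begin{equation*}
v_t(\sqrt\lambda-4)^2\geq\frac{(\ell+1)^2}{\ell^2+1}\geq1+\frac1\ell\geq1+\frac1\lambda\geq1+2\beta .
\end{equation*}
Every $x$ in the support of $\mu_t$ therefore satisfies $\min(x,1-x)\geq\beta(1+2\beta)$. As $\beta\leq1/72$, it follows that
\begin{equation*}
x(1-x)\geq\beta(1+\beta-4\beta^2-4\beta^3)\geq\beta,\qquad\text{equivalently}\qquad\frac\beta x\Big(1-\frac\beta x\Big)\geq\frac1k .
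\end{equation*}
By \eqref{Mom},
\begin{equation*}
\nu_t=\int\Big[\Big(1-\frac\beta x\Big)\delta_0+\frac\beta x\,\delta_x\Big]\frac x\alpha\,\mu_t(dx).
\end{equation*}
Each measure in brackets has mean $\beta$, so $\nu_t$ is $k$-mixable by Lemma \ref{Crit}(ii) and (iii). This is the first bound in \eqref{Up}.

\subsection{Comparison with the stationary regime}
For the remaining range, we need a rate of convergence which keeps track of the ranks.

\begin{lem}\label{Compare}
There is a universal function $d(t)\to0$, as $t\to\infty$, with the following property. For every uncorrelated pair and every $t>0$, some $B\in Q\mathscr AQ$ with distribution $\nu_\infty$ satisfies
\begin{equation*}
\|A_t-B\|\leq e^{-t}+d(t)\sqrt\alpha,\qquad \tau_Q|A_t-B|\leq2\beta e^{-t}+d(t)\sqrt{\alpha\beta}.
\end{equation*}
\end{lem}

\begin{proof}
The distribution of $Y_t$ has no atoms and converges to the Haar measure (\cite{Bia}). Write $Y_t=e^{i\Theta}$ with $-\pi\leq\Theta\leq\pi$, and let $F$ be the distribution function of $\Theta$. Then $H:=-e^{2i\pi F(\Theta)}$ is a Haar unitary in $\mathscr C$. Since $F$ converges uniformly to the uniform distribution function,
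\begin{equation*}
d_0(t):=3\|Y_t^\circ-H\|+e^{-t}\longrightarrow0 .
\end{equation*}
The operator $B:=QH^\star PHQ$ has distribution $\nu_\infty$. Set
\begin{equation*}
z:=(Y_t^\circ)^\star PY_t^\circ-H^\star PH+\beta e^{-t}\un .
\end{equation*}
Writing $P=(P-\beta\un)+\beta\un$ shows that $z\in\mathscr W$. Also $\|z\|\leq d_0(t)$ and $\|z\|_2\leq d_0(t)\sqrt\beta$. We have
\begin{equation*}
A_t-B=e^{-t}(QPQ-\beta Q)+e^{-t/2}\big(QPY_t^\circ Q+Q(Y_t^\circ)^\star PQ\big)+QzQ .
\end{equation*}
Since the pair is uncorrelated, $\tau_Q|QPQ-\beta Q|\leq2\beta$ and $\|QP\|_2=\sqrt{\alpha\beta}$. Lemma \ref{Norm} gives
\begin{align*}
\|QPY_t^\circ Q\|&\leq6\sqrt\alpha, & \|QzQ\|&\leq3d_0(t)\sqrt\alpha,\\
\|QPY_t^\circ Q\|_2&\leq\alpha\sqrt\beta, & \|QzQ\|_2&\leq d_0(t)\,\alpha\sqrt\beta .
\end{align*}
Finally, $\|QPQ-\beta Q\|\leq1$, and $\tau_Q|X|\leq\|X\|_2/\sqrt\alpha$ for $X\in Q\mathscr AQ$. So $d(t):=12e^{-t/2}+3d_0(t)$ works.
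\end{proof}

\subsection{The case $\lambda\leq36$}
Suppose that no universal constant $C$ exists in \eqref{Up}. Then there is a sequence of parameters $(k,\alpha,t)$ with $\lambda\leq36$, and of uncorrelated pairs, such that $\nu_t$ is not $k$-mixable and
\begin{equation*}
e^{-t}=o(\sqrt\lambda).
\end{equation*}
In particular $t\to\infty$. Passing to a subsequence, we may assume that $k$ is constant or tends to infinity.

If $k$ is constant, Lemma \ref{Compare} gives $\|q_{\nu_t}-q_{\nu_\infty}\|_\infty=o(\sqrt\alpha)$. Then $\nu_t$ is eventually $k$-mixable by Theorem \ref{Th3}, a contradiction.

If $k\to\infty$, set $\sigma:=\sqrt{\alpha\beta}$, so that $\sqrt\lambda=k\sigma$ and $\sqrt\alpha=\sqrt k\,\sigma$. Lemma \ref{Compare} gives
\begin{equation*}
\|A_t-B\|=o(k\sigma),\qquad \tau_Q|A_t-B|=o(\sigma).
\end{equation*}
By \eqref{Wachter}, $|x_\pm-\beta|\leq\alpha+2\sigma\leq8\sigma$. The atom at $0$ is present only when $\beta<\alpha$, in which case $\beta<\sigma$. Hence $\|B-\beta Q\|\leq8\sigma$. The variance of $B$ is at least $2\sigma^2/3$, so $\tau_Q|B-\beta Q|\geq\sigma/12$. Altogether,
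\begin{equation*}
\|A_t-\beta Q\|=o(k\sigma),\qquad \tau_Q|A_t-\beta Q|\geq\Big(\frac1{12}-o(1)\Big)\sigma .
\end{equation*}
So $\nu_t$ is eventually $k$-mixable by Lemma \ref{Crit}(iv), again a contradiction. This proves the second bound in \eqref{Up} and completes the proof of Theorem \ref{Th2}. \qed

\end{document}
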